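# A Classification of Adaptive Sampling for Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In Adaptive Sampling for Discovery (ASD), an algorithm labels $T$ distinct points from a pool of size $n$ and competes with the $T$ best points. For every class of mean functions, we determine the budget at which the regret becomes a small fraction of $T$. Only four thresholds occur, namely $1$, $\log n$, $\sqrt n$ and $n$, and three combinatorial patterns tell them apart. The third threshold is exact up to a factor $\sqrt{\log n}$, and both ends of this window are attained. In particular, every class that is learnable from i.i.d. data admits discovery with $O(\sqrt{n\log n})$ labels. For two-valued classes, which model noisy active search, we determine the minimax regret itself. Up to a logarithm it is $1$, $\min\{T,n/T\}$, $\min\{T,\sqrt n\}$ or $T$, and the myopic Bayesian policy attains these rates.

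## 1 Introduction

A screening campaign tests a small part of a large library, tests each candidate once, and is judged by the quality of what it tested. Xu, Shim, Tewari and Zimmerman [1] formalized this as ASD. They showed that regret is linear without structure, and bounded the Bayesian regret for linear, low-rank and graph models. They left open whether the shrinking pool makes discovery easier than a bandit problem, what holds for frequentist regret, and what can be done with forests or neural networks. These questions are parts of a larger one: *which structure makes discovery possible, and with what budget?* We answer it for arbitrary classes of mean functions.

**Multi-arm bandit.** Optimistic algorithms tolerate changing action sets, so eluder dimension bounds [2] carry over to ASD. This dimension is already infinite for decision stumps. When arms can be repeated, there are sharper bounds [3] based on the star number [4], and Hanneke and Wang [5] characterize learnability through a maximin volume. Our stars are block versions of those in [3, 4]. Our shortlists and our logarithmic lower bound adapt ideas from [5]. The bandit results do not settle ASD, where noise cannot be removed by resampling and the benchmark is a set.

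**Other related literature.** Selection without replacement has been analysed for kernel models [6] and for continuum-armed models [7]. Active search [8] is the Bayesian problem with binary labels.

The closest general bounds concern streams. Deciding to label or skip each arriving point is apple tasting [9], and with a budget it is a contextual bandit with a knapsack. For i.i.d. arrivals and a known budget, that literature gives regret of order $\sqrt{n\log N}$, up to logarithms, with $N$ policies or models [10, 11]. Smooth regret [12] has the same scaling. These results anticipate the rate in Theorem 1. That theorem holds on any fixed pool, for all budgets at once, and it charges approximation error only to the $T$ labeled points. The last property is needed when $T\ll n$.

We also borrow inverse gap weighting [13], heavy-tailed perturbations [14], pairwise tests [15], the entropy argument of Russo and Van Roy [16], and its combination with minimax duality [17].

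**Main contributions.**

- We classify all function classes by their budget threshold (Theorem 2), and show that the one remaining logarithmic window cannot be closed (Proposition 3).
- We give an explicit algorithm with a frequentist guarantee in terms of covering numbers alone (Theorem 1).
- We classify the minimax regret of all two-valued classes (Theorem 3).

Proofs are in the appendix.

## 2 Formulation

**Notations.** We write $z_+=\max\{z,0\}$, and $\mathbb E_t,\mathbb P_t$ for conditioning on the history before step $t$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the class and on the accuracy $\varepsilon$. They never depend on $n$, $T$ or the pool.

**Adaptive sampling for discovery.** Let $\mathcal X$ be an infinite set and let $\mathcal F\subset[0,1]^{\mathcal X}$ be a known class. A pool is a finite set $S\subset\mathcal X$. Its points carry independent labels in $[0,1]$ with means $f(x)$, for an unknown $f\in\mathcal F$. To allow repeated covariates, replace $\mathcal X$ by $\mathcal X\times\mathbb N$.

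An algorithm adaptively chooses distinct points $X_1,X_2,\dots$ of $S$ and observes their labels $Y_1,Y_2,\dots$. Let $f_{(1)}\ge f_{(2)}\ge\cdots$ be the values of $f$ on $S$. Define
$$R_T=\sum_{t\le T}f_{(t)}-\sum_{t\le T}f(X_t),\qquad \mathcal R(n,T)=\sup_{T\le|S|\le n}\ \inf_{\text{algorithm}}\ \sup_{f,\ \text{label laws}}\mathbb E R_T .$$
The *budget threshold* $T_\varepsilon(n)$ is the least $T_0\ge1$ such that $\mathcal R(n,T)\le\varepsilon T$ for all $T_0\le T\le n$. It is at most $n$.

Replacing each label $Y$ by a coin of bias $Y$ shows that Bernoulli labels are the worst case, so we assume them. A pool then has finitely many deterministic algorithms. By the minimax theorem, its minimax regret is the supremum, over finitely supported priors, of the optimal Bayesian regret. Our classifications therefore hold in both the frequentist and the Bayesian sense.

**Definition 1 (Patterns).** Fix a gap $\gamma>0$ and an order $k\ge2$.

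- A *needle* consists of disjoint $k$-sets $B_1,\dots,B_k\subset\mathcal X$, called blocks, and $f_1,\dots,f_k\in\mathcal F$. It satisfies $f_j(x)\ge f_j(x')+\gamma$ whenever $x\in B_j$ and $x'$ lies in another block.
- A *star* is a needle for which some $a\in[0,1]$ satisfies $|f_j(x')-a|\le1/k$ for all $j$ and all such $x'$.
- A *cube* is a $k$-set $W$ and a level $a$ such that, for each $A\subset W$, some $f_A\in\mathcal F$ is at least $a+\gamma$ on $A$ and at most $a$ on $W\setminus A$.

The class *has* needles, stars or cubes if, for some fixed $\gamma>0$, it contains that pattern at every order.

**Lemma 1.** *A class with cubes has stars, and a class with stars has needles.*

**Proposition 1 (Lower bounds).** *Suppose the named pattern occurs at every order with gap $\gamma$.*

1. *Needles give $\mathcal R(n,T)\ge\gamma T/2$ if $T2^{T+1}\le n$.*
2. *Stars give $\mathcal R(n,T)\ge\frac\gamma2\min\{T,\lfloor n/(4T)\rfloor\}$.*
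3. *Cubes give $\mathcal R(n,T)\ge\gamma T/4$ if $64T\le n$.*

**Connections to supervised learning.** By pigeonholing the witness levels, a class has no cubes exactly when its fat-shattering dimension is finite at every scale. We use two known facts about such classes.

**(F1)** (Alon et al. [18].) For every $\zeta>0$ there are an integer $m$ and a $[0,1]$-valued estimator $\hat f$ with the following property. For every finitely supported distribution $\mu$ and every $f\in\mathcal F$, a sample of $m$ independent draws from $\mu$ with independent labels gives $\mathbb E\sum_x\mu(x)|\hat f(x)-f(x)|\le\zeta$.

**(F2)** (Aiyer et al. [19, Theorem 2].) For every fixed $\alpha>0$, the restriction of $\mathcal F$ to any $n\ge2$ points has a sup-norm $\alpha$-cover of size $\exp(O(\log n))$.

The classical bound $\exp(O(\log^2n))$ of [18] could replace (F2). The only effect would be an upper bound of $\sqrt n\log n$ in row III of Theorem 2, and hence in Proposition 3(b).

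## 3 Perturbed Greedy Sampling and Generic Regret Bound

Our algorithm draws one heavy-tailed bonus for each point and never redraws it. A point at distance $d$ below the current cutoff is explored with probability proportional to $1/d$. Because the bonuses persist, the same exploration serves every later cutoff.

**Algorithm 1.** The inputs are a pool $S$ of size $n$, a set $\mathcal G\subset[0,1]^S$ of size $N$, a tolerance $\alpha\ge0$ and $\delta\in(0,1)$. Set
$$L=\log(8nN/\delta),\qquad \lambda=\sqrt{L/n},\qquad u_{g,g'}=(g'-g-2\alpha)_+ .$$
Draw $\xi_x=\lambda/\omega_x$, with the $\omega_x$ independent and uniform on $(0,1)$. Let $V_0=\mathcal G$. At step $t$:

1. Let $V_t$ consist of those $g\in V_{t-1}$ that satisfy, for all $g'\in\mathcal G$,
$$\sum_{s<t}u_{g,g'}(X_s)\Big(Y_s-\frac{g(X_s)+g'(X_s)}2\Big)\le \frac L2 .$$
If $V_t$ is empty, continue arbitrarily.
2. Put probability weights $w_t(g)\propto\exp(-\sum_{s<t}(g(X_s)-Y_s)^2)$ on $V_t$. Let $\hat f_t(x)$ be a median of $g(x)$ under $w_t$.
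3. Label an unlabeled point $X_t$ that maximizes $\hat f_t(x)+\xi_x$.

**Theorem 1.** *Suppose some $g^*\in\mathcal G$ satisfies $\max_{x\in S}|g^*(x)-f(x)|\le\alpha$. With probability at least $1-\delta$, simultaneously for all $T\le n$,*
$$R_T\le9\alpha T+784\sqrt{n\log(8nN/\delta)} .$$

For example, $s$-sparse linear models in dimension $d$, with bounded features and coefficients, have regret $O(\sqrt{ns\log(dn)})$ on every pool. When $T\asymp n$, this improves the $T^{2/3}$ rate of [1] to a square-root rate and removes its assumption that the pool is exploratory.

## 4 Budget Thresholds under Structural Assumptions

### 4.1 General classes

**Theorem 2.** *Every class $\mathcal F$ falls in exactly one row below. The stated bounds hold for every sufficiently small fixed $\varepsilon>0$, as $n\to\infty$.*

| Type | Patterns | Budget threshold |
|---|---|---|
| I | no needles | $T_\varepsilon(n)\asymp1$ |
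| II | needles, no stars | $T_\varepsilon(n)\asymp\log n$ |
| III | stars, no cubes | $\sqrt n\lesssim T_\varepsilon(n)\lesssim\sqrt{n\log n}$ |
| IV | cubes | $T_\varepsilon(n)\asymp n$ |

*The upper bounds are attained by algorithms that do not know $T$.*

Thus no fixed class has threshold $\log^2n$, $n^{1/3}$ or $n^{2/3}$. All four types occur.

- Type I contains every equicontinuous class on a compact set, including bounded generalized linear models with a Lipschitz link. It also contains the nondecreasing functions on $\mathbb R$.
- Type II contains the dose-response curves that equal $1/2$ below an unknown interval, $3/4$ on it and $1/4$ above it. Disjoint intervals give needles. A star of order above $8$ would force every block to be leftmost, or every block to be rightmost.
- Type III contains fixed-size decision trees, forests and clipped ReLU networks with unrestricted parameters, once they can express arbitrarily narrow bumps.
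- Type IV contains the class of all continuous $[0,1]$-valued functions on an interval.

Type III shows how much the shrinking pool helps. Take one point from each of $n$ blocks of a star. The proof of Proposition 1(2) shows that a bandit algorithm on these arms needs $\Omega(n)$ pulls. Discovery needs only about $\sqrt n$ labels, on every pool.

The upper bounds for Types I and II come from reducing the pool to a shortlist and running Algorithm 1 on it. For a pool $P$ and a rank $h\le|P|$, let $f^P_{(h)}$ be the $h$-th largest value of $f$ on $P$. Call the points of
$$G_f=\{x\in P:\ f(x)>f^P_{(h)}-\varepsilon\}$$
*good*.

**Proposition 2 (Shortlists).** *Suppose $\mathcal F$ has no stars, and fix $\varepsilon\in(0,1)$. There are constants $c\in(0,1)$ and $\Gamma$, and for each $n\ge2$ an integer $q\le\Gamma\log n$, such that the following holds. Whenever $\Gamma(q+1)\le h\le|P|\le n$, some procedure labels at most $q$ points and returns $Q\subset P$ with $|Q|\le2h$ and*
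$$\mathbb P\big(|Q\cap G_f|\ge ch/2\big)\ge1-3\varepsilon\qquad\text{for every }f\in\mathcal F.$$
*If $\mathcal F$ has no needles, one can take $q=0$.*

The proof shows that, while no shortlist is available, a bounded number of fresh labels reveals a constant amount of information about where the top points are. Otherwise many functions with disjoint top blocks could be coupled to the same data, and they would form a star.

### 4.2 The window in Type III

For a family $\mathcal C$ of subsets of $\mathcal X$, let $\mathcal F_{\mathcal C}=\{\frac14+\frac12\mathbf 1_C:C\in\mathcal C\}$.

**Proposition 3.** *Both classes below have Type III. For all sufficiently small $\varepsilon$:*

*(a) if $\mathcal C$ consists of the rows of $\mathbb N^2$, then $T_\varepsilon(n)\asymp\sqrt n$;*

*(b) if $\mathcal C$ consists of the affine planes in three-space over the algebraic closure of $\mathbb F_2$, then $T_\varepsilon(n)\asymp\sqrt{n\log n}$.*

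### 4.3 Active search

In $\mathcal F_{\mathcal C}$, a cube is a shattered set. A star is a system of sets $C_j\in\mathcal C$ with $C_j\cap\bigcup_lB_l=B_j$. Call a star of order $k$ *anchored* if $C_1,\dots,C_k$ also share at least $k$ points. The *myopic policy* labels the unlabeled point with the largest posterior probability of lying in the unknown set.

**Theorem 3.** *Every class $\mathcal F_{\mathcal C}$ falls in exactly one row below. The bounds hold for all $1\le T\le n/64$.*

| Patterns | Minimax regret | Example |
|---|---|---|
| no stars | $\mathcal R\lesssim\log n$ | half-lines |
| stars, no anchored stars | $\min\{T,\frac nT\}\lesssim\mathcal R\lesssim\min\{T,\frac{n\log n}T\}$ | intervals |
| anchored stars, no cubes | $\min\{T,\sqrt n\}\lesssim\mathcal R\lesssim\min\{T,\sqrt{n\log n}\}$ | half-planes |
| cubes | $\mathcal R\asymp T$ | planar convex sets |

*For every pool and every prior, the Bayesian regret of the myopic policy obeys these upper bounds.*

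In the second row the regret peaks near $T=\sqrt n$ and then falls, which cumulative bandit regret cannot do. The last assertion also limits the value of lookahead. It can help greatly for particular priors [8], but it improves the worst case over any class by at most a logarithm.

## 5 Discussion

Theorems 2 and 3 concern a fixed class on worst-case pools. Models whose complexity grows with $n$ are covered by Theorem 1 only. For real-valued classes we have not determined the dependence on $\varepsilon$. The results are also statistical: Algorithm 1 runs in time polynomial in the size of the cover, and Proposition 2 uses the minimax theorem. Attaining all four thresholds with a regression oracle is a natural next question.

## A Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** Stars are needles by definition. Now suppose there are cubes of gap $\gamma$ at every order. Fix $k$, put $r=k^2$, and split $[0,1]$ into $k$ equal bins.

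Order a very large cube. Color each subset $D=\{x_0<\dots<x_r\}$ by the list of bins of $f_{D\setminus\{x_i\}}(x_i)$, for $0\le i\le r$. Ramsey's theorem gives a monochromatic subset of size $r+kr$. Inside it, if $|A|=r$ and $x\notin A$, the bin of $f_A(x)$ depends only on the number of elements of $A$ below $x$.

Two of the $k+1$ counts $0,k,\dots,k^2$ give the same bin. Call them $i<i'$, so that $i'-i\ge k$. Choose successive runs $D_-<B_1<\dots<B_k<D_+$ with $|D_-|=i$, $|B_j|=i'-i$ and $|D_+|=r-i'$. Let $A_j=D_-\cup B_j\cup D_+$ and $f_j=f_{A_j}$.

A point of another block has $i$ or $i'$ elements of $A_j$ below it, so its $f_j$-value lies in the common bin. The cube supplies the gap $\gamma$. Trimming the blocks to size $k$ gives a star. ∎

**Proof of Proposition 1.** In each case we put a prior on $f$, so the algorithm may be assumed deterministic.

(1) Use $2^{T+1}$ blocks of $T$ points, and let $f=f_J$ with $J$ uniform. The algorithm's decision tree has fewer than $2^T$ query nodes. With probability at least $1/2$, none of them lies in $B_J$, and then $R_T\ge\gamma T$.

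(2) Let $b=\min\{T,\lfloor n/(4T)\rfloor\}$, which we may assume positive. From a star of order $4T$, keep $b$ points of each block, and let $J$ be uniform. Run the algorithm on fictitious Bernoulli$(a)$ labels. This run avoids $B_J$ with probability at least $3/4$.

Outside $B_J$, couple each true label with the fictitious one so that they differ with probability at most $1/(4T)$. The true run then avoids $B_J$ with probability at least $1/2$. In that case, exchanging $b$ selected points for $B_J$ gains at least $\gamma b$.

(3) Use a cube of $64T$ points and let $f=f_A$, with $A$ a uniform $T$-subset. A fixed $T$-set contains at least $T/2$ points of $A$ with probability at most $2^T64^{-T/2}=4^{-T}$. The algorithm can select at most $2^T$ different sets. So with probability at least $1/2$ it selects more than $T/2$ points outside $A$. Exchanging them for the unselected points of $A$ gains at least $\gamma T/2$. ∎

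## B Proof of Theorem 1

We may assume $L\le n$, since $R_T\le n$. Include the bonuses in the initial history and write $\eta_s=Y_s-f(X_s)$. Each of the following inequalities fails with probability at most $e^{-L}$.

**(i)** For predictable $c_s$, we have $\sum_{s\le t}c_s\eta_s\le\frac18\sum_{s\le t}c_s^2+L$ for all $t$. This follows from Hoeffding's lemma and Ville's inequality.

**(ii)** A sum $\Sigma$ of independent $[0,1]$ variables satisfies $\Sigma\ge\frac12\mathbb E\Sigma-L$, and it satisfies $\Sigma\le2\mathbb E\Sigma+L$. These follow from Markov's inequality for $e^{-\Sigma}$ and $e^{\Sigma}$.

We apply (i) $2N+1$ times, (ii) at most $2nN+n+1$ times, and Ville's inequality once more. This makes at most $8nN$ events, so all hold together with probability at least $1-\delta$.

**Step 1: the tests.** Where $u=u_{g^*,g'}$ is positive, $f-\frac{g^*+g'}2\le-u/2$. By (i) with $c_s=2u(X_s)$, the test statistic of $g^*$ against $g'$ is at most $L/2$. So $g^*$ is never removed.

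Write $u_g=u_{g,g^*}$. Where it is positive, $f-\frac{g+g^*}2\ge u_g/2$. By (i) with $c_s=-2u_g(X_s)$, the statistic of $g$ against $g^*$ is at least $\frac14\sum_{s<t}u_g(X_s)^2-L/2$. Hence
$$\sum_{s<t}u_g(X_s)^2\le4L\qquad\text{for all }g\in V_t.\tag{1}$$

**Step 2: error on the selected points.** Define
$$W_t=\sum_{g\in V_t}\exp\Big(-\sum_{s<t}\big[(g(X_s)-Y_s)^2-\eta_s^2\big]\Big),\qquad v_t=\sum_gw_t(g)\,(g-f)^2(X_t).$$
With $d=(g-f)(X_s)$, the bracket equals $d^2-2d\eta_s$. Moreover $\mathbb E_se^{-d^2+2d\eta_s}\le e^{-d^2/2}\le1-d^2/3$.

Since $V_{t+1}\subset V_t$, the process $W_{t+1}\exp(\frac13\sum_{s\le t}v_s)$ is a nonnegative supermartingale started at $N$. By Ville's inequality it stays below $Ne^L\le e^{2L}$. Keeping only the term of $g^*$ and using (i) gives $-\log W_{T+1}\le\frac32T\alpha^2+L$. Thus $\sum_{t\le T}v_t\le9L+\frac92T\alpha^2$.

A median satisfies $(\hat f_t-f)^2(X_t)\le2v_t$. By Cauchy–Schwarz,
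$$\sum_{t\le T}|\hat f_t-f|(X_t)\le5\sqrt{TL}+3\alpha T.\tag{2}$$

**Step 3: value left above the cutoff.** Fix $t$ and put $\tau_t=\hat f_t(X_t)+\xi_{X_t}$. We claim
$$\sum_{x\text{ unlabeled before }t}(g^*(x)-2\alpha-\tau_t)_+\le768\sqrt{nL}.\tag{3}$$

Define two $[0,1]$-valued variables,
$$\phi_g(x)=u_g(x)^2\,\mathbf 1\{\xi_x\ge16u_g(x)\},\qquad \psi_g(x)=\xi_x^2\,\mathbf 1\{\xi_x<u_g(x)\}.$$
Since $\mathbb P(\xi_x\ge z)=\min\{1,\lambda/z\}$, we have $\mathbb E\phi_g(x)\ge\lambda(u_g(x)-\lambda)/16$ and $\mathbb E\psi_g(x)\le\lambda u_g(x)$. Apply (ii), for every $g$, to the sums of these variables over each of the at most $n$ nonempty superlevel sets of $g^*$.

Let $\Omega=\{x:g^*(x)-2\alpha>\tau_t\}$. Write a bar for the average over $g\sim w_t$, and put $A=\sum_\Omega\bar u(x)$. Averaging the inequalities just obtained and using $n\lambda^2=L$ gives
$$\sum_\Omega\bar\phi\ge\frac{\lambda A-L}{32}-L,\qquad \sum_\Omega\bar\psi\le2\lambda A+L .$$

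Take an unlabeled $x\in\Omega$. The selection rule gives $\hat f_t(x)+\xi_x\le\tau_t$. At least half the weight has $g(x)\le\hat f_t(x)$, and each such $g$ satisfies
$$u_g(x)\ge(g^*(x)-2\alpha-\tau_t)+\xi_x .$$
This has two consequences. The left side of (3) is at most $2A$, and $\bar\phi(x)\le\xi_x^2/256\le\bar\psi(x)/128$.

By (1), the labeled points contribute at most $4L$ to $\sum_\Omega\bar\phi$. Therefore
$$\frac{\lambda A-L}{32}-L\le4L+\frac{2\lambda A+L}{128}.$$
So $\lambda A/64\le6L$, which proves (3).

**Step 4: the regret.** Let $\tau=\min_{t\le T}\tau_t$, and let $\theta$ be $\min\{\tau,1\}$ rounded down to a multiple of $1/n$. Let $S_T$ be the selected set and $S^*$ an optimal $T$-set. They have equal size, so
$$R_T=\sum_{x\in S^*\setminus S_T}(f(x)-\theta)+\sum_{x\in S_T\setminus S^*}(\theta-f(x)).$$
Apply (3) at the step that attains $\tau$. The first sum is at most $768\sqrt{nL}+3\alpha T+1$.

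For the second sum, put $d_x=(\theta-f(x))_+$. If $x=X_t$ with $t\le T$, then $d_x\le|\hat f_t-f|(x)+\xi_x$. Hence
$$d_x\le2|\hat f_t-f|(x)+d_x\mathbf 1\{\xi_x\ge d_x/2\}.$$
For each of the $n+1$ possible fixed values of $\theta$, the last term has mean at most $2\lambda$. By (ii), its sum over the whole pool is at most $4n\lambda+L$.

Together with (2), this gives $R_T\le9\alpha T+782\sqrt{nL}+L+1$. Finally $L+1\le2\sqrt{nL}$. ∎

## C Proofs of Proposition 2 and Theorem 2

### C.1 Proof of Proposition 2

There are finitely many deterministic procedures. By the minimax theorem, it suffices to succeed with probability $1-3\varepsilon$ under each finitely supported prior.

For each $f$, fix a set $\mathrm{Top}(f)\subset G_f$ of $h$ best points of $P$. Given a prior or posterior $\nu$, define
$$\mu(x)=\nu\big(x\in\mathrm{Top}(f)\big)/h .$$
This is a probability distribution with $\mu\le1/h$. Call $f$ *missed* if $\mu(G_f)<c$. Call $\nu$ *settled* if $\nu(\text{missed})\le\varepsilon$.

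If $\nu$ is settled, put each $x$ into $Q$ independently with probability $h\mu(x)$. Return the empty set if $|Q|>2h$. For an $f$ that is not missed, Chebyshev's inequality bounds the failure probability by $1/h+4/(ch)$. So a settled distribution gives failure probability at most $2\varepsilon$ once $h\ge5/(c\varepsilon)$.

**No needles.** Choose $k$ so that there is no needle of order $k$ and gap $\varepsilon$. Let $c=\varepsilon/k^3$ and $h\ge k$. We show that every prior is settled.

Suppose not. Draw $f_1,\dots,f_k$ independently from $\nu$ conditioned on being missed. Let $B_j$ be a uniform $k$-subset of $\mathrm{Top}(f_j)$. Then $\mathbb P(x\in B_l)\le k\mu(x)/\varepsilon$, so for $l\ne j$,
$$\mathbb P(B_l\cap G_{f_j}\ne\emptyset)\le kc/\varepsilon=k^{-2}.$$
With positive probability, none of these $k(k-1)$ events occurs. Since $B_j\subset\mathrm{Top}(f_j)\subset G_{f_j}$, the blocks are then disjoint and form a needle of gap $\varepsilon$. This is a contradiction.

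**No stars.** Choose $k$ so that there is no star of order $k$ and gap $\varepsilon$. Put
$$K=\lceil2k^2/\varepsilon\rceil,\qquad c=\frac{\varepsilon}{8k^2K},\qquad \zeta=\frac c{4k},\qquad r=\Big\lceil\frac{k^2\log n}{2c^2\varepsilon}\Big\rceil .$$
By Lemma 1 there are no cubes, so (F1) supplies a sample size $m$ for the accuracy $\zeta$. Set $q=mr$ and require $h\ge\max\{k^2,mq/\zeta\}$.

The procedure runs at most $r$ rounds and stops as soon as the posterior is settled. In each round it draws $m$ points independently from the current $\mu$ and labels those that are new. Let $D$ be the list of the $m$ drawn points and their labels.

Since $\mu\le1/h$, the drawn points are distinct and new with probability at least $1-mq/h\ge1-\zeta$. So $D$ can be coupled to agree with a sample having fresh independent labels, except with probability $\zeta$. By (F1), the estimate $\hat f$ computed from $D$ satisfies
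$$\mathbb E\sum_x\mu(x)|\hat f(x)-f(x)|\le2\zeta.\tag{4}$$

For the analysis, draw once and for all a uniform $k^2$-subset $Z$ of $\mathrm{Top}(f)$, independent of everything else given $f$. Its entropy is at most $k^2\log n$. Under every posterior, $\mathbb P(x\in Z)=k^2\mu(x)$.

**Claim.** *If a round starts from an unsettled posterior, then $I(Z;D)>2c^2$ under that posterior.*

Suppose not. By Pinsker's inequality, the law of $(Z,D)$ is within total variation $c$ of the product of its marginals.

Draw one copy of $D$, and independently draw i.i.d. copies $Z_1,\dots,Z_K$ of $Z$. Then draw each $f_j$ from the conditional law of $f$ given $(Z,D)=(Z_j,D)$, choosing arbitrarily if this pair has probability zero. Each triple $(f_j,Z_j,D)$ is within total variation $c$ of $(f,Z,D)$. It is also independent of $Z_l$ for every $l\ne j$.

Let $E_j$ be the set of points where $|f_j-\hat f|>1/(2k)$, enlarged by $G_{f_j}$ if $f_j$ is missed. Markov's inequality with (4), the definition of a missed function and the total variation bound give
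$$\mathbb E\mu(E_j)\le4k\zeta+c+c=3c.$$

Call an ordered pair $(j,l)$ of distinct indices *bad* if $Z_l$ meets $E_j$. This has probability at most $3k^2c$. Call $j$ *useful* if $f_j$ is missed and $Z_j\subset\mathrm{Top}(f_j)$. This has probability at least $\varepsilon-c$. Hence
$$\mathbb E[\#\text{useful}-\#\text{bad}]\ge K(\varepsilon-c-3k^2cK)\ge K\varepsilon/2\ge k^2.$$
Fix an outcome where this difference is at least $k^2$, and delete one index from each bad pair. At least $k^2$ useful indices remain, with no bad pair among them.

Split $[0,1]$ into $k$ equal bins. Each remaining $Z_j$ contains a $k$-set $B_j$ on which $\hat f$ stays in one bin. Some $k$ of the indices share their bin; let $a$ be its midpoint.

For distinct such indices $j,l$ and $x'\in B_l$, we have $x'\notin E_j$. Thus $|f_j(x')-a|\le1/k$ and $x'\notin G_{f_j}$. Since $B_j\subset\mathrm{Top}(f_j)$, these blocks form a star of order $k$ and gap $\varepsilon$. This contradiction proves the claim.

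By the chain rule, the expected number of rounds is at most $k^2\log n/(2c^2)\le\varepsilon r$. So the posterior is still unsettled after $r$ rounds with probability at most $\varepsilon$. The total failure probability is at most $3\varepsilon$. All requirements on $h$ and $q$ hold for a large enough constant $\Gamma$. ∎

### C.2 Proof of Theorem 2

Lemma 1 shows that the four types partition all classes. The lower bounds follow from Proposition 1 with $\varepsilon<\gamma/4$ and with $T=\lfloor\frac12\log_2n\rfloor$, $\lfloor\sqrt n/2\rfloor$ and $\lfloor n/64\rfloor$, respectively. The upper bound for Type IV is trivial.

For Type III, apply Theorem 1 with $\alpha=\varepsilon/18$, $\delta=1/n$ and the cover from (F2), clipped to $[0,1]$. This gives $\mathbb ER_T\le\varepsilon T/2+O(\sqrt{n\log n})$.

For Types I and II, take $c$ and $q$ from Proposition 2. Let $h$ be a large constant multiple of $q+1$, and put $b=\lfloor ch/4\rfloor$. We may assume $q\le\varepsilon b$. While at least $h$ unlabeled points remain, run the following phase on the remaining pool $P$.

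1. Compute a shortlist, adding arbitrary labels so that exactly $q$ are spent.
2. Remove the labeled points from the shortlist. If needed, pad it with unlabeled points to size $b$.
3. Run Algorithm 1 on it for $b$ steps, with $\alpha=\varepsilon/9$, $\delta=1/h$ and the cover from (F2).

Afterwards label arbitrarily. Each phase takes exactly $q+b\le h$ steps.

Condition on the history before a phase. With probability at least $1-3\varepsilon$, the shortlist retains at least $ch/2-q\ge b$ good points. The expected regret of Algorithm 1 on it is at most $\varepsilon b+O(\sqrt{h\log h})$, which is at most $2\varepsilon b$ for large $h$. The expected reward of the phase is therefore at least
$$b\,(f^P_{(h)}-6\varepsilon)\ge(q+b)(f^P_{(h)}-7\varepsilon).$$

Set $f_{(j)}=0$ for $j>|S|$. If a phase starts after $t$ labels, then $f^P_{(h)}\ge f_{(t+h)}\ge f_{(s+h)}$ for each of its steps $s$. Every step $s\le T-h$ belongs to a phase that is complete by time $T$. So the expected total reward is at least $\sum_{j=h+1}^Tf_{(j)}-7\varepsilon T$, and
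$$\mathbb ER_T\le h+7\varepsilon T\qquad\text{for all }T.$$
Here $h=O(1)$ in Type I and $h=O(\log n)$ in Type II. Replacing $\varepsilon$ by $\varepsilon/8$ completes the proof. ∎

## D Proof of Proposition 3

Both families have finite VC dimension and contain infinitely many disjoint infinite sets. They therefore have Type III, and one bound remains to be proved for each.

**(a)** Let $s=\lceil\log_3(1/\varepsilon)\rceil$. Visit in turn the at most $n/(\varepsilon T)$ rows that have at least $\varepsilon T$ pool points. Leave a row when it is exhausted, or when its zero labels outnumber its one labels by $s$. Spend any remaining budget arbitrarily.

By Wald's identity, a wrong row uses at most $2s$ labels in expectation. By the gambler's ruin formula, the true row is left early with probability at most $3^{-s}\le\varepsilon$. If the true row is too small to be visited, the regret is at most $\varepsilon T$. In either case $\mathbb ER_T\le\varepsilon T+2sn/(\varepsilon T)$, so $T_{2\varepsilon}(n)\lesssim\sqrt n$.

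**(b)** Let $q$ be a large power of two, and put
$$j=\lfloor\tfrac14\log_3q\rfloor,\qquad m=\lfloor j/6\rfloor,\qquad T=mq.$$
Choose any $T$-set $D\subset\mathbb F_q^2$ and let $S=D\times\mathbb F_q$. Let $C$ be uniform among the $q^3$ graphs of affine maps $\mathbb F_q^2\to\mathbb F_q$. Each graph contains exactly $T$ pool points. Each point lies on $q^2$ graphs, and two distinct points lie together on at most $q$.

Fix a deterministic algorithm, and let $\mathbb P_0$ make all labels Bernoulli$(1/4)$. Let $K_t(C)$ count the points of $C$ among $X_1,\dots,X_t$. Let $\ell_t(C)$ be the likelihood ratio of $C$ against $\mathbb P_0$ for the labels of the first $\min\{j,K_t(C)\}$ of these points. It is a $\mathbb P_0$-martingale with values in $[0,3^j]\subset[0,q^{1/4}]$.

On the event $K_{t-1}(C)<j$, the variable $\ell_{t-1}(C)$ is the full likelihood ratio of the history. Put $\Lambda_t(x)=\sum_{C\ni x}\ell_t(C)$. Changing measure and averaging over $C$ gives
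$$\mathbb E\min\{K_T(C),j\}=\sum_{t\le T}\mathbb P\big(X_t\in C,\ K_{t-1}(C)<j\big)\le q^{-3}\sum_{t\le T}\mathbb E_0\Lambda_{t-1}(X_t).$$

Fix $x$ and freeze $\Lambda_t(x)$ just before $x$ is labeled. The result is a $\mathbb P_0$-martingale started at $q^2$. A label at another point changes at most $q$ of its terms, so its increments are at most $q^{5/4}$ in absolute value. By the maximal Azuma inequality, it exceeds $2q^2$ by time $T$ with probability at most $\exp(-\sqrt q/(2m))$.

Take a union bound over the $mq^2$ pool points, and use $\Lambda_t\le q^{9/4}$ on the exceptional event. For large $q$ this gives $\mathbb E_0\Lambda_{t-1}(X_t)\le3q^2$. Hence $\mathbb E\min\{K_T(C),j\}\le3m\le j/2$.

So $K_T(C)<j$ with probability at least $1/2$, and $\mathbb ER_T\ge(T-j)/4\ge T/5$. The largest power of two with $mq^2\le n$ has $T\asymp\sqrt{n\log n}$. ∎

## E Proof of Theorem 3

A shattered set of size $k^2+k$ contains an anchored star of order $k$. So the four rows partition all families.

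**Lower bounds.** Proposition 1 covers the second and fourth rows. For the third, let $b=\min\{T,\lfloor\sqrt n/2\rfloor\}$. From a large anchored star, take $T-b$ common points and $2b$ blocks of size $b$. Let the true set be $C_J$, with $J$ uniform among these blocks. It has exactly $T$ pool points.

The algorithm must select at least $b$ points from the blocks. Until it touches $B_J$, the law of the labels does not depend on $J$. So its first $b$ such selections all miss $B_J$ with probability at least $1/2$, and $\mathbb ER_T\ge b/4$.

**Upper bounds.** The bound $R_T\le T$ is trivial. For the others, by minimax duality it suffices to analyse the myopic policy under any prior. Identify $C$ with $C\cap S$. In the first three rows, Sauer's lemma bounds its entropy by $H=O(\log n)$.

Put $p_t=\mathbb P_t(X_t\in C)$, $M_t=\mathbf 1\{X_t\notin C\}$ and $M=\sum_{t\le T}M_t$. Let $U_t$ be the number of points of $C$ that are unlabeled before step $t$. Then
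$$2R_T=\min\{M,U_{T+1}\}.$$

By Pinsker's inequality, step $t$ reveals at least $p_t(1-p_t)/2$ nats about $C$. The chain rule gives $\mathbb E\sum_t\min\{p_t,1-p_t\}\le4H$. Consequently, if $J_t\in[0,1]$ satisfies $\mathbb E_tJ_t\le\kappa p_t$ with $\kappa\ge1$, then
$$\mathbb E\sum_tM_tJ_t\le\mathbb E\sum_t\min\{1-p_t,\kappa p_t\}\le4\kappa H.\tag{5}$$

*Third row.* The myopic rule gives $\mathbb E_tU_t\le np_t$. Taking $J_t=U_t/n$ in (5) yields
$$\mathbb E[MU_{T+1}]\le\mathbb E\sum_tM_tU_t\le4nH.\tag{6}$$
Since $\min\{M,U_{T+1}\}\le\sqrt{MU_{T+1}}$, we obtain $\mathbb ER_T\le\sqrt{nH}$.

*First row.* Suppose there is no star of order $k$. We claim that $\mathbb P_t(U_t\ge k)\le k^3p_t$.

Otherwise, conditionally on $U_t\ge k$, each unlabeled point lies in $C$ with probability below $k^{-3}$. Draw $k$ independent sets from this conditional law, and choose $k$ unlabeled points in each. By a union bound, with positive probability no set contains a point chosen in another. This is a star, which proves the claim.

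With $J_t=\mathbf 1\{U_t\ge k\}$, we have $2R_T\le k+\sum_tM_tJ_t$. By (5), its expectation is $O(\log n)$.

*Second row.* Suppose there is no anchored star of order $k$. We may assume $T\ge16k$. The argument for the first row shows that every fixed $k$-set $B_0$ satisfies
$$\mathbb P_t(U_t\ge k,\ B_0\subset C)\le k^3p_t .$$

Let $D$ consist of the first $T_1=\lceil T/4\rceil$ selected points. If at least half of $D$ lies in $C$, a uniform $k$-subset of $D$ lies in $C$ with probability at least $4^{-k}$. For $t>T_1$, put
$$J_t=\mathbf 1\{U_t\ge k,\ |C\cap D|\ge T_1/2\},$$
and put $J_t=0$ for $t\le T_1$. Averaging over $B_0\subset D$ shows that (5) applies with $\kappa=4^kk^3$.

We claim
$$2R_T\le k+\sum_tM_tJ_t+\frac{32}T\sum_tM_tU_t.\tag{7}$$

If $|C|\le T/2$, then $M\ge T/2$, so $U_{T+1}\le\frac2T\sum_tM_tU_t$ and (7) holds.

If $|C|>T/2$, then $U_t\ge T/4$ for $t\le T_1$. So $M'=\sum_{t\le T_1}M_t$ is at most $\frac4T\sum_tM_tU_t$. When $M'>T_1/2$, we have $M\le T\le8M'$. Otherwise at least half of $D$ lies in $C$, and then either $U_{T+1}<k$ or $M=M'+\sum_tM_tJ_t$. This proves (7).

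By (5) and (6), the right side of (7) has expectation at most
$$k+4^{k+1}k^3H+128nH/T=O(n\log n/T).$$
∎
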